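# The Price of Reverse-Complement Equivariance in Convolutional Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model of DNA should give the same probability to a sequence and to its reverse complement (RC). A standard way to ensure this is to pass noise through an RC-equivariant network. For deterministic prediction, equivariance can be imposed without enlarging the receptive field. We show that this fails for generation. We consider convolutional generators that read i.i.d. noise within distance $R$ of each position, with arbitrary depth, width, feature types and nonlinearities. We exhibit an RC-invariant law on DNA sequences of length $n$ that a generator with $R=1$ samples exactly, while every equivariant generator with $R=o(n)$ has total variation error at least $1/3-o(1)$. This follows from an exact formula for the limiting error on checksum laws over abelian groups of odd order. On bi-infinite sequences, the best error per base is exponentially small in $R$ for each fixed, locally generated invariant law, but has order $1/R$ in the worst case over laws generated with radius six. On grids of dimension at least two, for every nontrivial point group, we construct a single invariant law of radius one whose best error has order $1/R$. The examples are synthetic, and the lower bounds do not cover networks with global operations.

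## 1 Introduction

When data have a symmetry, it is natural to build it into the model. Group equivariant and steerable convolutional neural networks (CNNs) do this for the symmetries of a grid [9, 10]. For DNA, the symmetry is the exchange of the two strands. Shrikumar et al. [20] encoded it by parameter sharing. Mallet and Vert [15] then classified the feature types, linear layers and a large class of pointwise activations that respect translations and RC, and left general nonlinear layers open. Meanwhile, Zhou et al. [24] found that symmetrizing an ordinary network after training often works at least as well.

These works lead to a basic question. If all feature types and all nonlinear layers are allowed, can equivariant networks do everything that ordinary networks do on exactly symmetric data? For deterministic prediction they can. Averaging a network over the two strands makes it equivariant, leaves an equivariant target unchanged, and preserves the receptive field. For generation this argument is unavailable, because the average of two samples is not a sample. Equivariant generators are nevertheless widely used [3, 12, 13], and they are universal when no locality is imposed [4].

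In this paper we show that the answer is negative for convolutional generators, and we determine the size of the loss. The lower bounds hold for arbitrary measurable local rules, so no new local layer can avoid them. We find two obstructions. For DNA, an equivariant generator must treat the two ends of a sequence alike, which forces certain statistics to be nearly a difference of two i.i.d. variables. In dimension two and above, an accurate equivariant generator for our examples would split a group extension that does not split.

The closest earlier result that we know is due to William et al. [23]. They give a symmetric law on three bits that a triangle of independent sources can produce, but not symmetrically. Their causal graph is fixed, whereas we let the equivariant model use a far larger receptive field than the original one. In the positive direction, Spinka [21] proved that invariant finitely dependent fields on transitive amenable graphs have equivariant generators with a random, almost surely finite radius, whose tail on $\mathbb Z$ is $O(1/R)$. Theorem 4 shows that in dimension at least two a bounded radius can be impossible, even when a non-equivariant generator of radius one exists. Najafgholizadeh and Afsharchi [16] obtain limits of order $1/R$ on targets that no local generator can sample. Our targets are sampled exactly by local generators, so the whole loss is due to equivariance.

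## 2 Methods

### 2.1 Group action, generators and sources

Let a finite group $H$ act on $\mathbb Z^d$ by signed permutations of the coordinates, and on a finite alphabet $\mathcal A$. It acts on signals by $(hf)(x)=h\cdot f(h^{-1}x)$. For DNA, $d=1$, $H=\mathbb Z_2$, and the nontrivial element reverses positions and complements letters. Distances on $\mathbb Z^d$ are taken in the $\ell^\infty$ norm.

**Definition 1.** *A* generator of radius $R\ge1$ *consists of i.i.d. noise $Z=(Z_x)$ with values in a standard Borel space $\Omega$, and a measurable rule $\phi$ with values in $\mathcal A$. Its output is*
$$\Phi(Z)_x=\phi\big((Z_{x+y})_{\|y\|\le R}\big).$$
*It is* equivariant *if $H$ acts on $\Omega$, preserves the law of the noise, and $\Phi(hZ)=h\Phi(Z)$ almost surely for all $h\in H$. A* source of radius $r$ *is an $H$-invariant law produced by some generator of radius $r$, equivariant or not.*

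The definition covers any stack of the local layers of [15], fed with invariant noise of any type $(P,a,b)$. Sampling from a softmax output is included, by adding to the noise one Gumbel variable per letter and site. So are finitely many steps of a convolutional diffusion sampler, whose radii add up. Global attention, global pooling, strides, positional encodings and latent variables shared by all sites are not included.

We measure the error per site by Ornstein's distance,
$$\bar d(X,Y)=\inf_{\text{couplings}}\ \sup_x\ \mathbb P(X_x\ne Y_x).$$
We write $e_R(X)$ for the infimum of $\bar d(X,Y)$ over the outputs $Y$ of all equivariant generators of radius $R$, with any noise.

For sequences of length $n$, the noise occupies positions $1,\dots,n$ and is padded with a blank symbol, and RC exchanges positions $i$ and $n+1-i$. For a law $\mu$ on $\mathcal A^n$, we write $e_{n,R}(\mu)$ for the infimum of the total variation (TV) error over equivariant generators of radius $R$. The generator may depend on $n$.

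### 2.2 DNA sequences of finite length

Let $\Gamma$ be a finite abelian group of odd order. Let $v:\mathcal A\to\Gamma$ be a surjection that changes sign under complementation. The *checksum* of a sequence is $\sum_i v(x_i)$. For DNA we take $\Gamma=\mathbb Z_3$ and
$$v(\mathtt A)=1,\qquad v(\mathtt T)=-1,\qquad v(\mathtt C)=v(\mathtt G)=0 .$$

Given a law $\nu$ on $\Gamma$, define $\mu_n^\nu$ as follows. Draw $s\sim\nu$, draw $n$ values uniformly among those with sum $s$, and draw each letter uniformly among those with the prescribed value. This law is RC-invariant when $\nu$ is symmetric, that is, when $\nu(s)=\nu(-s)$.

Call a law on $\Gamma$ an *autocorrelation* if it is the law of $A-A'$ with $A,A'$ i.i.d. Let $D(\nu)$ be the TV distance from $\nu$ to the set of autocorrelations.

**Theorem 1.** *Let $\Gamma$ be abelian of odd order. There is a constant $C_\Gamma$ such that, for all $n,R\ge1$:*

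1. *The checksum of any RC-equivariant generator of radius $R$ and length $n$ is within $C_\Gamma\sqrt{R/n}$ of an autocorrelation in TV.*
2. *For each symmetric $\nu$, a single generator of radius 1 produces $\mu_n^\nu$ for all $n$, and*
$$D(\nu)-C_\Gamma\sqrt{R/n}\ \le\ e_{n,R}(\mu_n^\nu)\ \le\ D(\nu).$$

Checksum laws therefore fall into two classes. If $\nu$ is an autocorrelation, an equivariant generator of radius 1 is exact. Otherwise no radius $o(n)$ does asymptotically better than radius 1.

To illustrate this, draw $\mathtt A,\mathtt C,\mathtt G,\mathtt T$ independently with probabilities $\frac13,\frac16,\frac16,\frac13$, and condition on $\#\mathtt A-\#\mathtt T$ not being divisible by 3. Here $\nu$ is uniform on $\{\pm1\}\subset\mathbb Z_3$. Every autocorrelation on $\mathbb Z_3$ has mass at least $1/3$ at zero, and the uniform law is one, so $D(\nu)=1/3$. An ordinary CNN with a receptive field of three bases samples this law exactly. An equivariant CNN with $R=o(n)$ does asymptotically no better than ignoring the condition.

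### 2.3 Long DNA sequences

We next consider bi-infinite sequences. A general upper bound comes from choosing the strand locally, as minimizers choose positions [18]. The idea is standard and close to [21]. We record it in every dimension because our lower bounds match it.

**Theorem 2.** *Every source $X$ of radius $r$ on $\mathbb Z^d$ satisfies $e_R(X)\le 2dr/R$ for $R\ge r$.*

For DNA this rate can be improved for each source, but not uniformly.

**Theorem 3.** *Consider RC-invariant DNA sources on $\mathbb Z$.*

1. *For each source $X$ of finite radius there are $C,c>0$ with the following property. For every $R$, some equivariant generator of radius $R$ has TV error at most $Cne^{-cR}$ on all windows of length $n$, for every $n$. Moreover $e_R(X)\le Ce^{-cR}$.*
2. *There is an absolute constant $c>0$ such that, for every $R$, some source of radius 6 has $e_R(X)\ge c/R$.*

For a fixed source, a radius $O(\log n)$ thus suffices on a window of length $n$. The linear cost in Theorem 1 comes from the two ends of the sequence. The second statement shows that rare motifs can play the part of these ends.

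### 2.4 Other groups and higher dimensions

For $d\ge2$ a single source already attains the worst rate. This setting includes images, and also pairwise maps of DNA, on which RC acts by a half-turn.

Let $\pi:K\to H$ be a surjective homomorphism of finite groups. It *splits* if $\pi\circ s=\mathrm{id}$ for some homomorphism $s:H\to K$. Let $E=\{\pm e_1,\dots,\pm e_d\}$ and $\mathcal A=H\times K^E$, with the action $h\cdot(p,c)=(hp,\,c\circ h^{-1})$. Take $b_x$ i.i.d. uniform on $K$, and put
$$X^\pi_x=\big(\pi(b_x),\ (b_x^{-1}b_{x+e})_{e\in E}\big).$$

**Theorem 4.** *Let $d\ge2$. Then $X^\pi$ is a source of radius 1. If $\pi$ splits, an equivariant generator of radius 1 produces it exactly. Otherwise, for all $R\ge1$,*
$$\frac{c_d}{|H|^2R}\ \le\ e_R(X^\pi)\ \le\ \frac{2d}{R},$$
*where $c_d>0$ depends only on $d$. In the non-split case, every equivariant generator of radius $R$ also has the following two defects.*

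1. *On some unit square, it outputs a pattern that is impossible under $X^\pi$ with probability at least $c_d/(|H|^2R^2)$.*
2. *Its TV error on a cube of side $n$ is at least $1-\exp\big(-\lfloor n/(6R+3)\rfloor^d/(3|H|^2)\big)$.*

*A non-split $\pi$ exists for every nontrivial $H$.*

The smallest example is $\mathbb Z_4\to\mathbb Z_2$. In the language of probability, a symmetric block factor of an i.i.d. field need not be an equivariant block factor of any i.i.d. field. The proof is a finite version of the argument that trivializes cocycles over multidimensional full shifts [19]. Related cohomological invariants appear in the study of symmetry-protected phases [14].

**Dependence on the radius of the source.** For odd $k$, place independent copies of a source on the cosets of $k\mathbb Z^d$. This multiplies its radius by $k$. Restrict an equivariant generator of radius $R$ to $k\mathbb Z^d$, and group its noise by nearest point of $k\mathbb Z^d$. The result is an equivariant generator of radius $\lceil R/k\rceil$. Hence, for $6\le r\le R$, the worst error over sources of radius $r$ has order $r/R$. This holds for DNA, and for each fixed $d\ge2$ and nontrivial $H$.

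**Other feature types.** The generator defining $X^\pi$ is equivariant if $K$, rather than $H$, is allowed to act on the noise, in the spirit of projectively equivariant networks [5]. For $H=\mathbb Z_2$ this means a symmetry that acts with order four, which no type $(P,a,b)$ provides. Such types are therefore strictly more expressive when $d\ge2$. They do not remove the DNA obstruction of Theorem 1 (Appendix A.1).

**On post-hoc models.** Applying one uniformly random element of $H$ to the whole output of an ordinary generator always gives an invariant law, and leaves an invariant target unchanged. This is the generative analogue of the post-hoc model of [24], and it is exact on all our examples. For DNA, our lower bounds thus measure the cost of not sharing one random bit. When $R\ge n-1$, every site can read that bit from the site with the smallest random label, so the linear radius in Theorem 1 is also sufficient.

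## 3 Conclusion

Equivariance can reduce the expressive power of a convolutional generator, even when the target is exactly symmetric and every local nonlinear layer is allowed. We obtained the exact limiting loss for checksum laws over abelian groups of odd order. We also obtained the optimal worst-case rate for DNA and for every nontrivial point group of a grid of dimension at least two. These results concern the receptive field only, and say nothing about network size, training or real genomes. Two questions remain open. One is to extend the classification of Theorem 1 to all locally generated laws of finite length. The other is whether every source on $\mathbb Z$ has an exact RC-equivariant generator of some finite radius.

## A Appendix

### A.1 Proof of Theorem 1

We start with an asymptotic form of reflection positivity [11]. For odd $q\ge3$, let $\Delta_q$ be the convex hull of the $q$-th roots of unity. It contains 0, is closed under products and conjugation, and its points have real part at least $-1+\kappa$, where $\kappa=1-\cos(\pi/q)>0$.

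**Lemma 5.** *Let $\theta$ be a measure-preserving involution of a probability space, and let $Jf=f\circ\theta$. Let $T$ be an integral operator whose kernel takes values in $\Delta_q$ and which satisfies $T^*=JTJ$. If $|\psi|\le1$, $m\ge1$ and $g=T^m\psi$, then*
$$\mathbb E\,\big||g|^2-\langle Jg,g\rangle\big|\le C_q/\sqrt m .$$
*In particular $\langle Jg,g\rangle\ge-C_q/\sqrt m$.*

*Proof.* The operator $W=TJ$ is self-adjoint. Its kernel takes values in $\Delta_q$, so its Hilbert–Schmidt norm is at most 1. Let $\lambda=\|W\|$, let $e$ be a unit eigenvector with eigenvalue $\pm\lambda$, and let $P$ be the projection onto $e$. Put
$$t=\langle Je,e\rangle,\qquad \rho=\|T^2\|\le\lambda,\qquad \varepsilon=\sqrt{1-\rho^2}.$$
Then $W^2=\lambda^2P+N$, with $N\ge0$ and $\operatorname{tr}N\le1-\lambda^2\le\varepsilon^2$. Therefore
$$\rho^2=\|WJW\|^2\le\operatorname{tr}(W^2JW^2J)\le t^2+3\varepsilon^2,$$
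which gives
$$1-t^2\le4\varepsilon^2. \tag{1}$$

We now show that $t$ is close to $+1$, rather than $-1$. Since $\|We\|=\lambda$, some column $u=W(\cdot,z')$ satisfies $|\langle u,e\rangle|\ge\lambda$. After changing the phase of $e$, we have $\|u-e\|^2\le2-2\lambda\le2\varepsilon^2$. The real number $\langle Ju,u\rangle$ lies in $\Delta_q$, so
$$t\ge\langle Ju,u\rangle-2\|u-e\|\ge-1+\kappa-3\varepsilon .$$
If $\varepsilon\le\kappa/6$, then $1+t\ge\kappa/2$, and (1) gives $1-t\le8\varepsilon^2/\kappa$. Otherwise $1-t\le2\le12\varepsilon/\kappa$. In both cases $1-t\le12\varepsilon/\kappa$.

Also $|u|\le1$ and $\|u\|\ge\lambda$, so $\mathbb E\big||e|^2-1\big|\le\varepsilon^2+2\|u-e\|\le4\varepsilon$. Hence
$$\mathbb E\big||e|^2-t\big|\le(4+12/\kappa)\,\varepsilon .$$

Finally, $g=Wf$ with $f=JT^{m-1}\psi$, and $\|f\|\le\rho^k$ for $k=\lfloor(m-1)/2\rfloor$. So $g=ae+y$, with $|a|\le\|f\|$ and $\|y\|\le\varepsilon\|f\|$. Expanding both quadratic terms gives
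$$\mathbb E\,\big||g|^2-\langle Jg,g\rangle\big|\le(10+12/\kappa)\,\varepsilon(1-\varepsilon^2)^k\le\frac{10+12/\kappa}{\sqrt{2k+1}} .$$
Since $2k+1\ge m/2$, the lemma follows. □

*Proof of Theorem 1, part 1.* We may assume $q=|\Gamma|\ge3$ and, by enlarging $C_\Gamma$, that $n\ge18R$. Choose $b\in\{2R,2R+1\}$ with the parity of $n$, and the largest $m$ with $(2m+1)b\le n$. Then $m\ge n/(12R)$. Place $2m+1$ consecutive blocks of length $b$ symmetrically in the sequence, and call their noises $\xi_{-m},\dots,\xi_m$. Let $\theta$ be the action of RC on the noise of a block.

The letters between the midpoints of two consecutive blocks depend only on those two blocks. If $b$ is odd, the letter at a midpoint depends only on its own block, and we give half of its value to each side. This is possible because $q$ is odd. By translation equivariance, the checksum is
$$S=a_-+\sum_{j=-m}^{m-1}F(\xi_j,\xi_{j+1})+a_+$$
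for a single function $F$. Here $a_+$ depends only on $\xi_m$ and the noise to its right, and $a_-$ only on $\xi_{-m}$ and the noise to its left. RC-equivariance gives $F(\theta z',\theta z)=-F(z,z')$ almost everywhere. It also shows that $a_-$ is minus $a_+$ evaluated on the transformed noise.

Let $\alpha_z$ be the law of the right half $\sum_{j\ge0}F(\xi_j,\xi_{j+1})+a_+$ given $\xi_0=z$. Given $\xi_0=z$, the left half is independent of the right half, and its negative has law $\alpha_{\theta z}$.

For a character $\chi$ of $\Gamma$, let $T$ have kernel $\chi(F(z,z'))$, and let $\psi(z)=\mathbb E[\chi(a_+)\mid\xi_m=z]$. Then $T^*=JTJ$, and $g=T^m\psi$ satisfies
$$g(z)=\hat\alpha_z(\chi),\qquad \mathbb E\chi(S)=\langle Jg,g\rangle .$$
Summing Lemma 5 over $\chi$, we find a point $z$ with
$$\sum_\chi\big||\hat\alpha_z(\chi)|^2-\mathbb E\chi(S)\big|\le qC_q/\sqrt m .$$
The numbers $|\hat\alpha_z(\chi)|^2$ are the Fourier coefficients of the autocorrelation of $\alpha_z$. Fourier inversion completes the proof. □

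*Proof of part 2.* We use the classical telescoping sampler for parity [1]. Let $b_1,\dots,b_{n-1}$ be i.i.d. uniform on $\Gamma$ and independent of $(b_0,b_n)$. Draw letter $i$ uniformly among those of value $b_i-b_{i-1}$. The output has law $\mu_n^{\nu'}$, where $\nu'$ is the law of $b_n-b_0$. A site adjacent to the padding knows that it is an end. So taking $b_0=0$ and $b_n\sim\nu$ gives a generator of radius 1 for $\mu_n^\nu$.

If instead $b_0,b_n$ are i.i.d. with law $\alpha$, the construction can be made equivariant. Give each site a left and a right uniform element of $\Gamma$, and a left and a right sample of $\alpha$. Let RC exchange left and right. Define an interior $b_i$ as the sum of the right uniform element at $i$ and the left one at $i+1$. At the two ends, use the outward samples of $\alpha$. The radius is still 1.

Since $\mathrm{TV}(\mu_n^\nu,\mu_n^{\nu'})=\mathrm{TV}(\nu,\nu')$, minimizing over $\alpha$ gives the upper bound. The lower bound follows from part 1, because passing to the checksum cannot increase TV. □

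*Remark.* Part 1 still holds if RC acts on the noise by any measure-preserving bijection, not necessarily an involution. Applying equivariance twice shows that $\psi$ is fixed by $J^2$ and that $T$ commutes with $J^2$. Restrict to functions measurable for the $\sigma$-algebra $\mathcal I$ of $\theta^2$-invariant sets. There $J$ is an involution, and the kernel of $T$ becomes its conditional expectation on $\mathcal I\otimes\mathcal I$, which still lies in $\Delta_q$. The proof of Lemma 5 then applies unchanged.

### A.2 Proof of Theorem 2

*Proof.* Let $\Phi$ generate $X$ from $Z$, and let $H$ act trivially on the values of $Z$. Each $\Phi^h(Z)=h\Phi(h^{-1}Z)$ has radius $r$ and the law of $X$.

Add to each site a uniform label $U_x\in[0,1]$, fixed by $H$, and a uniform element $h_x\in H$, on which $H$ acts by left multiplication. Let $a(x)$ be the site of smallest label within distance $R$ of $x$, and put
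$$Y_x=\Phi^{h_{a(x)}}(Z)_x .$$
This generator is equivariant and has radius $R$.

Call $x$ *interior* if $a$ is constant within distance $r$ of $x$. Condition on all $U_x$ and $h_x$. Interior sites with a common value of $a$ have the same joint law under $Y$ as under $X$. Groups with different values of $a$ read disjoint parts of $Z$, so they are independent under both laws. Thus $Y$ and $X$ have the same law on the whole interior, and can be coupled to agree there.

A site is interior whenever the smallest label within distance $R+r$ lies within distance $R-r$. This has probability
$$\Big(\frac{2R-2r+1}{2R+2r+1}\Big)^d\ge1-\frac{2dr}R. \qquad\square$$

### A.3 Proof of Theorem 3

We need two lemmas. The first chooses a strand along long stretches. It processes color classes in turn, as is usual in distributed symmetry breaking [7, 17].

**Lemma 6.** *For each $L\ge1$, there is an equivariant generator of radius at most $18L$ of signs $\sigma_i\in\{\pm1\}$, with RC acting by $\sigma_i\mapsto-\sigma_{-i}$, such that all runs of equal signs have length at least $L$.*

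*Proof.* Start with i.i.d. fair signs and i.i.d. uniform labels. Let each bond point to its endpoint of larger label. The *head* of a run is its right end if its sign is $+$, and its left end otherwise. The other end is its *tail*. Color a finite run by two bits, recording whether the boundary bonds at its head and at its tail point into it. RC preserves colors. Adjacent runs meet head to head or tail to tail, so their colors differ.

Suppose that all runs have length at least $3^{j-1}$. For each of the four colors in turn, flip all runs of that color that are shorter than $3^j$. No two of them are adjacent, so each merges with both neighbors into a run of length at least $3^j$. A run that takes part in no merger keeps its color, so it must already have that length. After these four steps, all runs have length at least $3^j$.

Each step is equivariant and has radius at most $3^j$. Stop at the first $j$ with $3^j\ge L$. The total radius is at most $6\cdot3^j\le18L$. □

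The second lemma says that a source forgets its past exponentially fast. For finite hidden Markov models, related bounds are proved in [22] under a mergeability condition. Here the hidden space may be infinite. We use an operator representation as in [8], and the exterior-square argument of [2].

**Lemma 7.** *Let $\mu$ be the law of a generator of radius $r$ on $\mathbb Z$. There are $C,c>0$ such that, for every multiple $\ell$ of $2r$ and all $j,k\ge0$,*
$$\sum_{|u|=j,\ |w|=\ell,\ |v|=k}\Big|\mu(uwv)-\frac{\mu(uw)\mu(wv)}{\mu(w)}\Big|\le Ce^{-c\ell}.$$
*Words with $\mu(w)=0$ are omitted.*

*Proof.* Group letters and noise in blocks of length $2r$, extending $u$ and $v$ if needed. We may then assume that $X_i=f(Z_{i-1},Z_i)$, over an alphabet of some size $N$.

On real $L^2(\Omega)$, let $M_a$ be the compact operator with kernel $\mathbf 1[f(z,z')=a]$, and let $M_w$ be the product along a word. Then $\mu(w)=\langle M_w1,1\rangle$. For $|w|\ge2$, let $w^\circ$ be $w$ without its two end letters. The kernel of $M_w$ is at most $\mu(w^\circ)$, so
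$$\|M_w\|\le\mu(w^\circ),\qquad \|M_w1\|^2,\ \|M_w^*1\|^2\le\mu(w)\mu(w^\circ). \tag{2}$$
In particular $\sum_{|w|=m}\|M_w\|\le N^2$ for all $m$.

Let $V$ be the closed span of the vectors $M_v1$, and let $V_0=\{x\in V:\langle M_ux,1\rangle=0\text{ for all }u\}$. Empty words are allowed. Both spaces are invariant under each $M_a$. So the compressions $A_w$ of $M_w$ to $\mathcal H=V\ominus V_0$ satisfy $A_{uv}=A_uA_v$, as well as the bounds (2). We have $1\in\mathcal H$ and $\mu(w)=\langle A_w1,1\rangle$. By construction, each of the families $\{A_v1\}$ and $\{A_u^*1\}$ has dense span in $\mathcal H$.

If $\mu(w)=0$ then $A_w=0$, and we put $B_w=0$. Otherwise put
$$B_wx=A_wx-\frac{\langle A_wx,1\rangle}{\mu(w)}A_w1 .$$
By (2), $\sum_{|w|=m}\|B_w\|\le2N^2$ for $m\ge2$. Moreover
$$\langle B_wA_v1,A_u^*1\rangle=\mu(uwv)-\mu(uw)\mu(wv)/\mu(w).$$

Fix $u$ and $v$. Let $h(m)$ be the entropy of $|v|$ letters given the preceding $m$ letters. It is nonincreasing, so the conditional mutual information $h(m)-h(m+|u|)$ tends to 0. By Pinsker's inequality, $\sum_{|w|=m}|\langle B_wA_v1,A_u^*1\rangle|\to0$. By density, $\sum_{|w|=m}|\langle B_wx,y\rangle|\to0$ for all $x,y\in\mathcal H$. Approximating the compact operators $A_a,A_b$ by operators of finite rank, we get $\sum_{|w|=m}\|A_aB_wA_b\|\to0$ for all letters $a,b$.

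Write $s_1\ge s_2$ for the first two singular values. The operator $A_{awb}-A_aB_wA_b$ has rank at most one, so $\sum_{|w|=m}s_2(A_w)\to0$. By Cauchy–Schwarz,
$$\gamma_m=\sum_{|w|=m}\sqrt{s_1(A_w)s_2(A_w)}\longrightarrow0 .$$
Since $s_1s_2$ is the norm of the exterior square, $\gamma_{m+m'}\le\gamma_m\gamma_{m'}$. Hence $\gamma_m$ decays exponentially, and so does $\sum_{|w|=m}s_2(A_w)\le\gamma_m$.

Replacing $A_w$ by its best approximation of rank one shows that the matrix $(\mu(uwv))_{u,v}$ is within $\eta=N^4s_2(A_w)$, in entrywise $\ell^1$ norm, of a matrix of rank at most one. Take absolute values and rescale the total mass to $\mu(w)$. This gives a product measure within $2\eta$, whose two marginals are each within $2\eta$ of the true ones. So the matrix is within $6\eta$ of $(\mu(uw)\mu(wv)/\mu(w))_{u,v}$. If the rank-one matrix vanishes, then $\mu(w)\le\eta$ and the same bound is immediate. Summing over $w$ proves the lemma. □

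*Proof of Theorem 3, part 1.* Let $\Phi$ generate $X$ with radius $r$ and law $\mu$. Let $\Phi^+=\Phi$, and let $\Phi^-$ be its RC conjugate, as in A.2. Take a multiple $\ell$ of $2r$, and take $\sigma$ from Lemma 6 with $L=\ell+2r$, independent of $Z$.

Call the $2r$ positions around each sign change a *gap*. Outside the gaps, put $Y_i=\Phi^{\sigma_i}(Z)_i$. As in A.2, given $\sigma$ these letters have exactly their joint law under $\mu$. Each gap is flanked by at least $\ell$ of them on each side. Fill the gaps independently, each from its conditional law under $\mu$ given these $2\ell$ letters.

To do this equivariantly, use an extra uniform variable at the site to which the central bond of the gap points. If the bond points left, apply RC before and after sampling. This does not change the conditional law, since $\mu$ is invariant. The total radius is at most $20L$.

Write a word around a gap $g$ as $u\,w\,g\,w'v$, with $|w|=|w'|=\ell$. Two applications of Lemma 7 put its law within $O(e^{-c\ell})$ of
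$$\mu(u\mid w)\,\mu(wgw')\,\mu(v\mid w').$$
This last law is unchanged when $g$ is resampled given $(w,w')$. So resampling one gap moves $\mu$ by $O(e^{-c\ell})$ in TV, on any finite interval containing the gap and its flanks.

Given $\sigma$, the law of $Y$ on a window of length $n$ is obtained from $\mu$ by resampling at most $n$ gaps, which never alters a flank. Markov kernels contract TV, so the total error is $O(ne^{-c\ell})$. Choosing $\ell$ proportional to $R$ proves the first claim. Small values of $R$ are absorbed in $C$.

For $R\ge r$, windows separated by $2R$ positions are independent under both $X$ and $Y$. Couple a periodic family of such windows optimally, complete each process by its conditional law, and choose the offset uniformly. This gives $\bar d(X,Y)\le Cne^{-cR}+2R/n$. Take $n=\lceil e^{cR/2}\rceil$ and adjust the constants. □

*Proof of part 2.* We call $\mathtt{AGA}$ and its reverse complement $\mathtt{TCT}$ the *motif*. Let $\nu$ be uniform on $\{\pm1\}\subset\mathbb Z_3$. For small $\delta>0$, define $X$ in four steps.

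1. Mark positions independently with probability $\delta$. A mark with no other mark within distance 3 is a *center*.
2. Around each center, write $\mathtt{AGA}$ or $\mathtt{TCT}$ according to a fair coin.
3. Fill each remaining interval, of length $k\ge1$, with an independent sample of $\mu_k^\nu$.
4. Complement the middle letter of every motif that is not at a center.

Each step is RC-symmetric in law. With the sampler of A.1, the first three steps have radius 5, so $X$ is a source of radius 6. The last step only exchanges $\mathtt C$ and $\mathtt G$, and creates no motif. Hence motifs occur exactly at the centers, and the word between two consecutive motifs always has nonzero checksum.

Fix $m$ such that $C_3/\sqrt m\le1/8$ in Lemma 5. Take $2m+1$ consecutive blocks of length $b=2R+2$, and let $I$ be the $2mb$ positions between the midpoints of the two extreme blocks. Put $\delta=1/(16mb)$ and $M=\lceil C'/\delta\rceil$, for an absolute constant $C'$ chosen below.

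Let $\mathcal E$ be the event that no motif is centered in $I$, and that on each side some motif is centered within distance $M$ of $I$. On $\mathcal E$, let $S$ be the checksum of the word between the nearest motifs on the two sides. Put $Q=\mathbf 1_{\mathcal E}\,e^{2\pi iS/3}$.

Under $X$, the set $I$ contains a center with probability at most $1/8$. A given side lacks one with probability at most $(1-\delta(1-\delta)^6)^{\lfloor M/7\rfloor}$, which is at most $1/16$ for large $C'$. So $\mathbb P(\mathcal E)\ge3/4$. Since $S\neq0$ on $\mathcal E$,
$$\operatorname{Re}\mathbb EQ(X)\le-3/8 .$$

Let $Y$ come from an equivariant generator of radius $R$. Its motif indicators have radius $R+1$, so the decomposition of A.1 applies with our blocks. The kernel $T$ is now multiplied by the indicator that no motif is centered between the two midpoints. The function $\psi$ now includes the indicator that a motif is found on the right, and the remaining part of $S$ on that side. We still have $T^*=JTJ$, a kernel in $\Delta_3$, and $|\psi|\le1$. Lemma 5 gives
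$$\mathbb EQ(Y)=\langle JT^m\psi,T^m\psi\rangle\ge-1/8 .$$

Since $|Q|\le1$, every coupling has $\mathbb P(Q(X)\ne Q(Y))\ge1/8$. The statistic $Q$ reads $O(R)$ letters, so $\bar d(X,Y)\ge c/R$. □

### A.4 Proof of Theorem 4

*Proof.* Let $h\in H$ and $k\in\pi^{-1}(h)$. Replacing $b_x$ by $kb_{h^{-1}x}$ preserves the law of $b$ and transforms $X^\pi$ by $h$. So $X^\pi$ is invariant. If $s$ splits $\pi$, the choice $k=s(h)$ defines an action of $H$ on the noise, and the generator is equivariant. The upper bound is Theorem 2.

Now suppose that $\pi$ does not split, and fix an equivariant generator of radius $R$.

*Consistency conditions.* For a configuration $(p_x,c_x)_x$ and a nearest-neighbor path $\gamma=(x_0,\dots,x_L)$, put
$$c(\gamma)=c_{x_0}(x_1-x_0)\cdots c_{x_{L-1}}(x_L-x_{L-1}).$$
Under $X^\pi$ this equals $b_{x_0}^{-1}b_{x_L}$. For $e\in E$, let $\gamma_e$ be the straight path from 0 to $y_e=(2R+1)e$. Since $d\ge2$, we can join $y_e$ to $y_{e'}$ by a simple path $\eta_{ee'}$ that lies in a coordinate plane and on the sphere $\|x\|=2R+1$. Call a configuration *good* if, for all $e\neq e'$,
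$$c(\gamma_e)\,c(\eta_{ee'})=c(\gamma_{e'}),\qquad \pi(c(\gamma_e))=p_0^{-1}p_{y_e}. \tag{3}$$
The source is almost surely good. We claim that the output $Y$ of the generator satisfies
$$\mathbb P(Y\text{ is not good})\ge\frac1{3|H|^2}. \tag{4}$$

*Changing the noise near the origin.* Write the noise as $(z,w)$, where $z$ is its restriction to $\|x\|\le R$. Call $(z,w)$ good if its output is. The output $p_0=p(z)$ depends only on $z$, and the letters on the sphere depend only on $w$. Define
$$\beta_e(z_1,z_2;w)=c^{(z_1,w)}(\gamma_e)\ c^{(z_2,w)}(\gamma_e)^{-1},$$
where the superscript gives the noise. If $(z_1,w)$ and $(z_2,w)$ are good, then (3) shows that $\beta_e$ does not depend on $e$, and that
$$\pi\big(\beta_e(z_1,z_2;w)\big)=p(z_1)^{-1}p(z_2). \tag{5}$$
Note also that $\beta_{e_1}$ reads $w$ only on $\{x_1>R\}$, and $\beta_{-e_1}$ only on $\{x_1<-R\}$.

Draw an inner noise $z$ and two outer noises $w,w'$, all independent. For $g\in H$, let $w_g$ equal $gw$ on $\{x_1>0\}$ and $w'$ elsewhere. Each of the at most $3|H|^2$ pairs
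$$(hz,gw),\qquad(hz,w_g),\qquad(hz,w')\qquad(g,h\in H)$$
has the law of the noise. If (4) fails, there is an outcome in which all these pairs are good and all the equivariance identities hold. Fix such an outcome. For $z_1,z_2\in Hz$ and $g\in H$,
$$\beta_{e_1}(z_1,z_2;gw)=\beta_{e_1}(z_1,z_2;w_g)=\beta_{-e_1}(z_1,z_2;w_g)=\beta_{-e_1}(z_1,z_2;w').$$
So $\beta_e(z_1,z_2;gw)$ depends on neither $e$ nor $g$. Call it $\beta(z_1,z_2)$.

*The splitting.* Equivariance gives $\beta_{ge}(gz_1,gz_2;gw)=\beta_e(z_1,z_2;w)$, that is, $\beta(gz_1,gz_2)=\beta(z_1,z_2)$. By definition, $\beta(z_1,z_2)\beta(z_2,z_3)=\beta(z_1,z_3)$. Hence $s(g)=\beta(z,gz)$ satisfies
$$s(g)s(h)=\beta(z,gz)\,\beta(gz,ghz)=s(gh).$$
By (5) and $p(gz)=gp(z)$, we have $\pi(s(g))=p(z)^{-1}g\,p(z)$. So $g\mapsto s\big(p(z)\,g\,p(z)^{-1}\big)$ splits $\pi$. This contradiction proves (4).

*The three lower bounds.* Conditions (3) involve $O_d(R)$ letters. So (4) and a union bound give the lower bound on $e_R(X^\pi)$.

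For $e\ne e'$, the paths $\gamma_e$, $\eta_{ee'}$ and $\gamma_{e'}$ bound a rectangle of $O(R^2)$ unit squares. Suppose that each of these squares carries a pattern that is possible under $X^\pi$. Then reversing an edge inverts its label, the product around each square is 1, and $\pi(c_x(e))=p_x^{-1}p_{x+e}$ on each edge. These relations imply (3). A union bound over the squares gives statement 1.

Goodness depends only on the noise in a cube of side $6R+3$. A cube of side $n$ therefore contains $\lfloor n/(6R+3)\rfloor^d$ translates of this event that are independent under $Y$. All of them hold almost surely under $X^\pi$, so (4) gives statement 2.

*Existence of a non-split extension.* A nontrivial $H$ has a subgroup $C$ of some prime order $q$. Let $N$ be the finite $H$-module $\mathbb F_q[H/C]$. Shapiro's lemma gives $H^2(H,N)\cong H^2(C,\mathbb F_q)\ne0$ [6, Chapter III]. Extensions of $H$ by $N$ are classified by $H^2(H,N)$, and only the zero class splits [6, Chapter IV]. Any nonzero class gives the required $\pi$. □
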